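# Steffensen type methods with optimal order of convergence for piecewise smooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct derivative-free methods without memory that use $n\ge2$ function values per iteration. The function is continuous and piecewise $C^n$, with bounded derivatives and a positive lower bound on its slope. It may have a corner at the zero and $r$ further break points at unknown positions. We impose a slope condition, which holds if the ratio $\kappa$ of the slope bounds is below two or, near the zero, if all jumps of the derivative have the same sign. For $n\ge2r+1$, the largest order that a deterministic method with $n$ function values can attain uniformly on such a class is then exactly $2^{n-1-2r}$. Our methods attain it when their single parameter is large enough in terms of the bounds of the class. In particular, three evaluations give order four even when the zero is a corner. Without the slope condition, the maximal order is $2^{n-\Theta(r\log\kappa)}$ for $r\ge2$, $\kappa\ge32$ and sufficiently large $n$.

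*Key words:* Nonsmooth equations, Steffensen's method, Derivative-free methods, Optimal order, Inverse interpolation, Lower bounds

## 1 Introduction

We consider the approximation of a zero $x^*$ of a real function $f$ from values of $f$ alone. The basic method without memory is Steffensen's,

$$x_{k+1}=x_k-\frac{f(x_k)}{f[x_k,z_k]},\qquad z_k=x_k+f(x_k),$$

where $f[\cdot,\cdot]$ is a divided difference. It has order two at a simple zero of a smooth function.

Cordero and Torregrosa [1] added a correction to the Steffensen point $y_k$ and obtained a family that includes

$$x_{k+1}=y_k-\frac{f(y_k)}{f[y_k,z_k]+f(y_k)/(y_k-x_k)}.\tag{1}$$

Their main theorem gives order four with three evaluations for sufficiently differentiable $f$. Ren, Wu and Bi [2] have another family with this property. With $n$ evaluations, the inverse interpolation methods of Kung and Traub [3] have order $2^{n-1}$. Their conjecture that this is maximal was proved by Woźniakowski [4] for Hermitian information, and recently by Colbrook [5] in general. The order in [1] therefore cannot be raised, and the room for improvement lies in the smoothness hypothesis.

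That hypothesis matters. In the experiments of [1], the order of (1) falls to two when the zero is a corner. For such zeros, Potra, Qi and Sun [6] and Amat and Busquier [7] obtain order two with two evaluations. Păvăloiu and Cătinaș [8] obtain monotone iterates of order four, using a derivative and additional assumptions on $f$. Wang, Chen and Xia [9] determine minimax rates for monotone concave functions from values and supergradients, both without differentiability and under Hölder smoothness near the zero. Classes with unknown singular points are also studied in approximation theory [10]. We know of no earlier determination of the maximal order of root finding on such classes.

We now fix the setting. Let $n\ge2$, $0<m<M$, $L,\rho>0$ and $A,B>1$. The class $\mathcal F_r$ consists of the continuous $f:\mathbb R\to\mathbb R$, with a marked zero $x^*$, that have the following property. The zero and at most $r$ other points, called *break points*, divide $U=[x^*-\rho,x^*+\rho]$ into closed intervals on each of which $f$ is $C^n$, and on $U$

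$$m\le f'\le M,\qquad |f^{(j)}|\le L\quad(2\le j\le n),\qquad \frac1B\le\frac{f'(t')}{f'(t)}\le A\quad(t<t').$$

Derivatives are one-sided where necessary. The subclass of functions that are $C^n$ on all of $U$ is denoted by $\mathcal S$. Note that $\mathcal F_0$ already allows a corner at $x^*$.

Our *slope condition* is

$$(A-1)(B-1)<1.\tag{2}$$

It covers two natural cases.

* If $M<2m$, take $A=B=M/m$. The corners may then point in either direction.
* If all jumps of $f'$ are nonnegative, as for a maximum of smooth functions, take $A=M/m$ and $B=1+2\rho L/m$ with $\rho$ small. Nonpositive jumps are symmetric. In particular, a single corner of any strength is covered.

A *method with $n$ evaluations* evaluates $f$ at $x$ and at $n-1$ further points, and returns $\Phi_f(x)$. Each point, and the output, may be an arbitrary function of $x$ and the earlier values. The method has *order $p$ on a class* if there are $C,\delta>0$ such that

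$$|\Phi_f(x)-x^*|\le C|x-x^*|^p$$

for every $f$ in the class and all $|x-x^*|\le\delta$. The constants must thus be independent of the break points, which may lie between $x$ and $x^*$.

We prove that, under (2) and for $n\ge2r+1$, the maximal order on $\mathcal F_r$ is

$$2^{\,n-1-2r}.$$

A corner at the zero costs nothing, and every other break point costs exactly two evaluations. The case $n=3$, $r=0$ extends the order four and the efficiency index $4^{1/3}$ of [1] to nonsmooth zeros. The order two of [6,7] corresponds to the index $2^{1/2}$.

The methods add a shift and a restart test to the inverse interpolation of [3]. A deliberate shift of an interpolation estimate also occurs in the bracketing method of Oliveira and Takahashi [11]. Our lower bounds combine piecewise linear constructions with data-preserving smooth perturbations, a device found in [12,4,5].

Section 2 defines the methods and proves their convergence. Section 3 proves optimality and examines the roles of (2) and of the parameter. Section 4 treats the nonsmooth test equations of [1].

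## 2 The methods and their convergence

Fix $\lambda>0$. A *run* starting at $y_0$ generates points $y_1,y_2,\dots$ as follows. Write $v_i=f(y_i)$ and $\pi_j=|v_0v_1\cdots v_j|$. Let $P_j$ be the polynomial of degree at most $j$ with $P_j(v_i)=y_i$ for $0\le i\le j$. Set

$$y_1=y_0-\frac{v_0}{\lambda},\qquad y_{j+1}=P_j(0)+\sigma\lambda\pi_j\quad(j\ge1),\tag{3}$$

where $\sigma=\operatorname{sign}(v_0/f[y_0,y_1])$. The shift $\sigma\lambda\pi_j$ is intended to keep the new point on the same side of the zero as $y_0$.

The points $y_0,y_1$ are always *accepted*. For $j\ge1$, the point $y_{j+1}$ is accepted if

$$v_0v_{j+1}>0\qquad\text{and}\qquad |v_{j+1}|\le\lambda^2\pi_j.\tag{4}$$

Otherwise it is *rejected*. The run then ends, and a new run starts at the rejected point, whose value is already known.

One iteration of the method $\mathrm{SR}_n(\lambda)$ (shift and restart) starts a run at $x_k$. It takes as $x_{k+1}$ the $n$th new point generated, counted over all runs. This last point is not evaluated, so the iteration uses $n$ values of $f$. If a value is zero, the corresponding point is returned; we omit this trivial case below. The method does not use $r$.

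We write $e_k=x_k-x^*$. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $n$, $r$ and the parameters of the class.

**Theorem 1.** *Assume (2). There are $\lambda_0,\delta,C>0$ such that the following statements hold for every $f\in\mathcal F_r$ and every $\lambda\ge\lambda_0$.*

*(a) If $n\ge2r+1$ and $\lambda^2|e_k|\le\delta$, then the iteration of $\mathrm{SR}_n(\lambda)$ is well defined and*

$$|e_{k+1}|\le C\lambda^{2p-2}|e_k|^p,\qquad p=2^{n-1-2r}.$$

*(b) For any $n\ge2$ and $r\ge0$, if $\lambda^2|e_0|\le\delta$, then all iterates are well defined, they converge to $x^*$, and*

$$|e_k|\le\bigl(C\lambda^2|e_0|\bigr)^{2^{k(n-1)-2r}}.$$

For $n=3$ the exponent in (b) is $4^{k-r}$, so each break point costs at most one iteration during the whole computation.

A run can cross a break point without a rejection, and its later polynomials then mix data from different pieces. The next lemma controls such runs as well.

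**Lemma 1.** *Fix $a>A-1$ and $b>B-1$. There are $\lambda_0\ge1$ and $u_0\in(0,1/2]$, depending also on $a,b$, with the following property. Let $f\in\mathcal F_r$ and $\lambda\ge\lambda_0$. Consider a run of at most $n$ steps with $y_0\in U$ and $0<u:=\lambda^2|v_0|\le u_0$. Put $I=(-b,1)$ if $v_0>0$, and $I=(-a,1)$ if $v_0<0$. Then:*

1. *The run is well defined and stays in $U$, and $v_{j+1}/v_j\in I$ at every step.*
2. *Every accepted point satisfies $\lambda^2|v_j|\le u^{2^{j-1}}$.*
3. *If $y_{j+1}$ is rejected, there is a break point whose value $w$ lies strictly between $0$ and $v_0$ and satisfies $v_{j+1}/w\in I$.*

**Proof.** Replacing $f(x)$ by $-f(2x^*-x)$ reflects the run and exchanges $A$ and $B$. We may therefore assume $v_0>0$. Take $\lambda_0\ge\max\{1,4M\}$. Then $x^*<y_1<y_0$, $v_0/2\le v_1<v_0$ and $\sigma=1$.

*Part 1.* Suppose that $y_0,\dots,y_j$ have been accepted, with $j\ge1$. For $2\le i\le j$, the test (4) gives

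$$0<v_i\le\lambda^2\pi_{i-1}\le uv_{i-1}\le v_{i-1}/2.$$

Thus the nodes are distinct, and $v_l-v_i\ge v_l/2$ whenever $i\ge2$ and $l<i$.

Write $P_j$ in Newton's form,

$$P_j(v)=y_0+\sum_{i=1}^jd_i\prod_{l<i}(v-v_l),\qquad d_1=\frac1{f[y_0,y_1]}\in\Bigl[\frac1M,\frac1m\Bigr].$$

We claim that $d_i=O(\lambda^2)$ for $i\ge2$. If this holds for the smaller indices, then $P_{i-1}'=d_1+O(u)$ on $[0,v_0]$. Hence, by (3) and (4),

$$d_i\prod_{l<i}(v_i-v_l)=y_i-P_{i-1}(v_i)=\lambda\pi_{i-1}+P_{i-1}(0)-P_{i-1}(v_i)=O(\lambda^2\pi_{i-1}).$$

The product on the left has modulus at least $2^{-i}\pi_{i-1}$, which proves the claim.

It follows that $P_j'=d_1+O(u)$ on $[0,v_0]$. Since also $\lambda\pi_j\le uv_j$, we obtain

$$y_{j+1}=y_j-(d_1+O(u))v_j.$$

For small $u_0$, this point lies in $U$ and to the left of $y_j$. The interval $[y_{j+1},y_j]$ lies to the left of $[y_1,y_0]$, so $0<f[y_{j+1},y_j]\le B/d_1$. Consequently

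$$1>\frac{v_{j+1}}{v_j}=1-f[y_{j+1},y_j](d_1+O(u))\ge1-B-O(u)>-b.$$

*Part 2.* The cases $j=0,1$ are immediate. We have $\lambda^2\pi_1\le(\lambda v_0)^2$, and acceptance of $y_{i+1}$ gives $\lambda^2\pi_{i+1}\le(\lambda^2\pi_i)^2$. For $j\ge2$ this yields

$$v_j\le\lambda^2\pi_{j-1}\le(u/\lambda)^{2^{j-1}}\le\lambda^{-2}u^{2^{j-1}}.$$

*Part 3.* Let $w$ be the largest number below $v_0$ among $0$ and the values of $f$ at the break points. If $v_j<w$, the assertion follows from Part 1. Assume therefore that $v_0,\dots,v_j\in[w,v_0]$.

On this interval $\psi=f^{-1}$ is $C^n$, with uniformly bounded derivatives. Extend $\psi$ to $[0,v_0]$ by its Taylor polynomial of degree $n$ at $w$. The extension has uniformly bounded derivatives of orders $1,\dots,n$, and $\psi'\ge1/(2M)$ if $u_0$ is small. The interpolation remainder gives $|P_j(0)-\psi(0)|\le K\pi_j$, with $K$ independent of $\lambda$. Taking $\lambda_0>K$, we get

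$$0<y_{j+1}-\psi(0)\le2\lambda\pi_j.\tag{5}$$

Suppose that $w=0$, or that $v_{j+1}\ge w>0$. In the first case $\psi(0)=x^*$, so (5) gives $v_{j+1}>0$. In both cases $y_{j+1}=\psi(v_{j+1})$, and therefore

$$0<v_{j+1}\le4M\lambda\pi_j\le\lambda^2\pi_j.$$

The point would then be accepted. Thus $w>0$ and $v_{j+1}<w$.

Let $\xi=\psi(w)$ be the corresponding break point. By (5),

$$0<\xi-y_{j+1}<\psi(w)-\psi(0)=w\bigl(1/f'(\xi+)+O(w)\bigr).$$

All slopes to the left of $\xi$ are at most $Bf'(\xi+)$. Hence $w-v_{j+1}\le(B+O(w))w$, and $v_{j+1}>-bw$ for small $u_0$. ∎

**Proof of Theorem 1.** By (2), we can choose $a,b$ in Lemma 1 with $ab<1$. Define

$$W(v)=\begin{cases}v,&v\ge0,\\ a|v|,&v<0.\end{cases}$$

If $v>0$ and $v'/v\in(-b,1)$, then $W(v')<W(v)$. The same holds if $v<0$ and $v'/v\in(-a,1)$. By Part 1 of the lemma, $W(f(y))$ therefore decreases along all generated points $y$. Every residual is at most $\max\{a,1/a\}$ times the initial one. For small $\delta$, the lemma thus applies inductively to every run of every iteration.

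For the analysis only, apply the acceptance rule also to the last point of each iteration. By Part 3, a run ending in a rejection determines a break point with value $w$ such that

$$W(v_{j+1})<W(w)<W(v_0).$$

These intervals are disjoint for different runs. Hence *there are at most $r$ rejections in all iterations together*.

Consider an iteration with $q$ rejections. It consists of $q$ runs of lengths $n_1,\dots,n_q\ge2$ ending in rejections, followed by a run of length $n_{q+1}\ge0$ without one. The lengths add up to $n$.

By Parts 1 and 2, the $i$th run, $i\le q$, takes the scaled residual $u=\lambda^2|v_0|$ to at most $Cu^{2^{n_i-2}}$. The last run takes $u$ to at most $u^{2^{n_{q+1}-1}}$. Put $E_k=\lambda^2|f(x_k)|\le1$, and let $q_k$ be the number of rejections in iteration $k$. Then, for a constant $C_1\ge1$,

$$E_{k+1}\le C_1E_k^{p_k},\qquad p_k=2^{n-1-2q_k},\qquad \sum_kq_k\le r.\tag{6}$$

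Since $m|e_k|\le|f(x_k)|\le M|e_k|$, this proves (a).

For (b), put $Q_k=p_0\cdots p_{k-1}\ge2^{k(n-1)-2r}$. By (6),

$$\frac{\log E_k}{Q_k}\le\log E_0+\log C_1\sum_{i\ge1}\frac1{Q_i}\le\log E_0+4^r\log C_1.$$

We may assume $m\lambda_0^2\ge1$, so that $|e_k|\le E_k$. Statement (b) follows on taking $C\ge MC_1^{4^r}$ and $\delta<1/C$. ∎

If no bounds for the class are available, one can use $\lambda=1+\bigl|\log|f(x_k)|\bigr|$ in iteration $k$. This is still a method without memory. Under (2) and for $n\ge 2r+1$, part (a) gives

$$|e_{k+1}|\le C\,\bigl|\log|e_k|\bigr|^{2p-2}\,|e_k|^p\tag{7}$$

for all sufficiently small $e_k$, uniformly on $\mathcal F_r$.

For a fixed function, the iterates eventually pass all break points. From then on they satisfy an error equation that involves only one side of the zero.

**Theorem 2.** *Let $f$ be $C^n$ on a closed interval with endpoint $x^*$, with $f(x^*)=0$ and one-sided derivative $f'(x^*)\ne0$. Let $\psi$ be its local inverse, $b_j=\psi^{(j)}(0)/j!$ and $D=|f'(x^*)|$. Suppose that*

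$$\lambda>\max\{2D,|b_2|,\dots,|b_n|\}.$$

*If $x_0$ is in the interval and close enough to $x^*$, then $\mathrm{SR}_n(\lambda)$ stays in the interval, rejects no point, and converges with*

$$e_{k+1}=\sigma\left(K_n\Bigl[D^2\Bigl(1-\frac{f'(x^*)}\lambda\Bigr)\Bigr]^{2^{n-2}}\prod_{j=2}^{n-1}(DK_j)^{2^{n-1-j}}+o(1)\right)e_k^{2^{n-1}}.\tag{8}$$

*Here $\sigma=\operatorname{sign}e_0$, $\omega=\operatorname{sign}f(x_0)$ and $K_j=\lambda-\sigma(-\omega)^jb_j>0$.*

**Proof.** Let $e_k\to0$ within the interval. Since $y_1-x^*\sim(1-f'(x^*)/\lambda)e_k$, the point $y_1$ is in the interval, the sign in (3) is $\operatorname{sign}e_k$, and

$$\pi_1\sim D^2(1-f'(x^*)/\lambda)e_k^2.$$

Suppose that $y_0,\dots,y_{j-1}$ are in the interval and accepted, where $2\le j\le n$. The interpolation remainder gives

$$y_j-x^*=\sigma\lambda\pi_{j-1}-\psi[v_0,\dots,v_{j-1},0]\prod_{i<j}(-v_i)=\sigma(K_j+o(1))\pi_{j-1}.$$

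Since $0<DK_j<2D\lambda<\lambda^2$, the point $y_j$ is in the interval and is accepted. Moreover $v_j=o(v_{j-1})$, so the nodes remain distinct, and $\pi_j\sim DK_j\pi_{j-1}^2$. Solving this recurrence and using $x_{k+1}=y_n$ gives (8), which implies local convergence. ∎

## 3 Analysis of optimality

The following result matches Theorem 1(a). It does not need (2).

**Theorem 3.** *Let $n\ge2r+1$. There is $c>0$ such that, for every method with $n$ evaluations and every $0<h\le1$, some $f\in\mathcal F_r$ satisfies*

$$h/4\le x^*\le h,\qquad |\Phi_f(0)-x^*|\ge c\,h^{2^{n-1-2r}}.$$

*This $f$ can be taken to be a maximum of $r+1$ smooth functions. Consequently, under (2), the maximal order on $\mathcal F_r$ is exactly $2^{n-1-2r}$.*

We construct $f$ while the method runs, never altering a value already supplied. The last part of the construction is the classical perturbation argument. We state it for one or two branches, since Theorem 5 needs two.

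**Lemma 2.** *Let $\varphi_i$ be one or two smooth functions on $\mathbb R$, with $|\varphi_i'|\le M'$ and a common zero $\zeta$. Let $0<\eta\le1$ and $c_0>0$, and let $T_i$ be finite lists of points with*

$$\prod_{t\in T_i}\min\{1,|t-\zeta|\}\ge c_0\eta.$$

*Consider a deterministic procedure that evaluates the functions at $N\ge0$ adaptively chosen points and returns a number. For every $\varepsilon\in(0,1)$ there are smooth $g_i$ such that:*

* *$g_i$ vanishes on $T_i$, and $\sup|g_i^{(j)}|\le\varepsilon$ for $0\le j\le n$;*
* *the functions $\varphi_i+g_i$ have a common zero $\zeta'$ with $|\zeta'-\zeta|\le\varepsilon\eta$;*
* *the output for these functions is at distance at least $c\eta^{2^N}$ from $\zeta'$.*

*The constant $c>0$ depends only on $n,N,M',c_0,\varepsilon$ and the lengths of the lists.*

**Proof.** Let $t$ be the first query, or the output if $N=0$. For a small $\theta\le\min\{c_0,\varepsilon\}/2$, choose $\zeta_1=\zeta\pm\theta\eta$ with $|t-\zeta_1|\ge\theta\eta$. Every $\tau\in T_i$ has $|\tau-\zeta|\ge c_0\eta$, so $|\tau-\zeta_1|\ge|\tau-\zeta|/2$. Put

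$$g_i^0(x)=-\varphi_i(\zeta_1)\prod_{\tau\in T_i}\frac{\arctan(x-\tau)}{\arctan(\zeta_1-\tau)}.$$

We have $|\varphi_i(\zeta_1)|\le M'\theta\eta$, and the product of the denominators has modulus at least a constant times $\eta$. Thus the derivatives of $g_i^0$ of orders $0,\dots,n$ are at most $\varepsilon/2$ in modulus if $\theta$ is small. Each $\varphi_i+g_i^0$ vanishes at $\zeta_1$. This proves the case $N=0$.

If $N>0$, answer the query from $\varphi_i+g_i^0$ and append $t$ to each list. The new products, taken at $\zeta_1$, are at least a constant times $\eta^2$. Apply induction with $N-1$, $\eta^2$, $M'+1$ and $\varepsilon/2$, and add the resulting perturbations to $g_i^0$. ∎

**Proof of Theorem 3.** Fix $\mu\in(m,M)$. All slopes below will be so close to $\mu$ that the conditions involving $m,M,A,B$ hold. For the first $2r+1$ queries we use $f(x)=hF(x/h)$ and work in the variable $\tau=x/h$.

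After $2i+1$ queries, we will have $F=\max\{\ell,G\}$. Here $\ell$ is affine with zero $\zeta$, and $G$ is the maximum of $i$ affine functions ($G=-\infty$ if $i=0$). Call $\tau$ *hidden* if

$$G(\tau)-\ell(\tau)\ge c(1+|\tau|).$$

We maintain two properties.

**(I)** The slopes of the $i+1$ affine functions differ pairwise by at least $c$, and $G(\zeta)\le-c$.

**(II)** All queries made are hidden, except possibly one, $t_1$, and $|t_1-\zeta|\ge c$.

The constant $c>0$ may decrease at each step, but never depends on $h$ or on the method.

A *small change* of $\ell$ adds a function $g$ with $|g(\zeta)|+\sup|g'|=O(\varepsilon)$. At each step, $\varepsilon>0$ is chosen small in terms of the constants already fixed. Since $|g(\tau)|=O(\varepsilon)(1+|\tau|)$, a small change preserves (I), (II) and the values of $F$ at hidden points. The number of changes is bounded, so we can keep all slopes near $\mu$ and $\zeta$ near $1/2$.

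Initially $\ell(\tau)=\mu(\tau-1/2)$ and $t_1=0$. Suppose that (I) and (II) hold for some $i<r$, and let $t_2$ be the next query. Either keep $\ell$ or add $\varepsilon(\tau-t_1)/(\zeta-t_1)$ to it. Both choices preserve all earlier answers, and their zeros differ by at least $\varepsilon/M$. One of them therefore gives

$$|t_1-\zeta|,\ |t_2-\zeta|\ge c_1$$

for a constant $c_1>0$. Make that choice, answer $t_2$, and let $t_3$ be the next query.

If $i\ge1$, then by (I) there is a constant $R$ such that one of the half-lines $\tau\ge R$ and $\tau\le-R$ consists of hidden points. Set aside any of $t_1,t_2$ lying in that half-line, since small changes do not affect them. There are two cases.

*Case 1: the remaining points among $t_1,t_2$, if any, lie on one side of $\zeta$.* If they lie on the left, put $s=\zeta-c_1/2$ and $\tilde\ell=\ell+\varepsilon'(\tau-s)$. If they lie on the right, put $s=\zeta+c_1/2$ and $\tilde\ell=\ell-\varepsilon'(\tau-s)$.

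The zeros of $\tilde\ell$ for $\varepsilon'=\varepsilon$ and $\varepsilon'=2\varepsilon$ are separated by a positive constant. Choose the value whose zero $\tilde\zeta$ is farther from $t_3$. Include $\ell$ in $G$, and take $\tilde\ell$ as the new $\ell$.

At the remaining points, $\ell-\tilde\ell=\varepsilon'|\tau-s|$ with $|\tau-s|\ge c_1/2$. These points keep their values and become hidden. Also $\ell(\tilde\zeta)\le-\varepsilon c_1/4$. Thus (I) and (II) hold, with $t_3$ as the exceptional query.

*Case 2: both points remain and, after relabelling, $t_1<\zeta<t_2$.* One of them is bounded by a constant. For $i=0$ it is the query $0$, and for $i\ge1$ this follows from the hidden half-line. Put

$$(s,w)=\begin{cases}(\zeta+2\varepsilon,\,-\varepsilon),&t_3\le\zeta+\varepsilon,\\[2pt] \bigl(\zeta+\varepsilon/2,\ \tfrac12\ell(\zeta+\varepsilon/2)\bigr),&t_3>\zeta+\varepsilon.\end{cases}$$

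The number $d=\ell(s)-w$ lies between two positive constant multiples of $\varepsilon$. The lines

$$\ell_j(\tau)=\ell(\tau)-d\,\frac{\tau-t_j}{s-t_j},\qquad j=1,2,$$

are small changes of $\ell$ and pass through $(s,w)$. They satisfy

$$\ell_2-\ell_1=\gamma(\tau-s),\qquad \gamma=d\Bigl(\frac1{s-t_1}+\frac1{t_2-s}\Bigr)\ge c.$$

Their maximum agrees with $\ell$ at $t_1$ and $t_2$. Replacing $\ell$ by $\max\{\ell_1,\ell_2\}$ therefore preserves all answers.

If $t_3\le\zeta+\varepsilon$, include $\ell_1$ in $G$ and take $\ell_2$ as the new $\ell$. Its zero is at least $s+\varepsilon/M$, and the points $t_1,t_3\le s-\varepsilon$ are hidden. Otherwise include $\ell_2$ in $G$ and take $\ell_1$ as the new $\ell$. Its zero is at most $s-w/M$, and the points $t_2,t_3\ge s+\varepsilon/2$ are hidden. In both alternatives the formula for $\ell_2-\ell_1$ gives (I). The zero has moved by $O(\varepsilon)$, so (II) holds as well.

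In either case, answer $t_3$ from the new $F$. This completes the induction.

After $2r+1$ queries, apply Lemma 2 with

$$\varphi(x)=h\ell(x/h),\qquad T=\{ht_1\},\qquad \eta=h,\qquad N=n-2r-1.$$

The procedure is the rest of the method, which receives at each query $x$ the maximum of the observed value and $hG(x/h)$. The perturbation $g$ satisfies $|g(h\zeta)|\le(M+1)\varepsilon h$, because $\varphi+g$ has a zero within $\varepsilon h$ of $h\zeta$. Thus $g(h\tau)/h$ is a small change. The function

$$f(x)=\max\{\varphi(x)+g(x),\ hG(x/h)\}$$

reproduces all answers and, by (I), has the same zero as $\varphi+g$.

The derivatives of its $r+1$ constituents take values in disjoint intervals, so $f$ has at most $r$ break points. Its derivatives of orders $2,\dots,n$ are bounded by $\varepsilon\le L$. Hence $f\in\mathcal F_r$, and Lemma 2 gives the error bound. ∎

We next drop (2). The cost of a break point then grows logarithmically with the slope ratio.

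**Theorem 4.** *Let $A=B=\kappa=M/m$, so that the slopes are restricted only by $m\le f'\le M$.*

*(a) Put $\nu=\lfloor2\log_2\kappa\rfloor+1$. If $n\ge(2+\nu)r+1$, some method with $n$ evaluations has order $2^{n-1-(2+\nu)r}$ on $\mathcal F_r$.*

*(b) Let $r\ge2$ and $\kappa\ge32$, and put $q=\lfloor(r+2)/4\rfloor$ and $l=\lfloor\log_2\kappa\rfloor-4$. No method with $n$ evaluations has order greater than $\max\{1,2^{n-ql}\}$ on $\mathcal F_r$.*

*When both parts apply, the maximal order is $2^{n-\Theta(r\log\kappa)}$, with absolute implied constants.*

**Proof.** (a) Use Lemma 1 with $a=b=\kappa$ and $\lambda=\lambda_0$, and modify the restart. If a point $y$ with value $v$ is rejected, the zero lies between $y$ and $y-v/m$. Perform $\nu$ bisection steps on this interval, and start the next run at the last midpoint. Midpoints count as new points. If the $n$th new point is a midpoint, return the preceding rejected point.

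By Parts 1 and 3 of the lemma, the residual at the last midpoint is at most

$$\kappa2^{-\nu}|v|<|v|/\kappa\le\min\{|v_j|,|w|\}.$$

The starting residuals thus decrease, and each rejection takes them past a new level $|w|$. So there are at most $r$ rejections. The count leading to (6) now loses at most $\nu$ further steps per rejection, which gives the stated exponent.

(b) We use $f(x)=mhF(x/h)$, with starting point $0$ and slopes of $F$ in $[1,\kappa]$. If $n<ql$, add unused queries to reach $ql$. The construction has $q$ stages of $l$ queries each.

At the start of a stage there is an interval $J=[\alpha,\beta]$ whose interior contains no earlier query. The function $F$ is fixed outside that interior, with $F(\alpha)=-2|J|$ and $F(\beta)=2|J|$. Initially $J=[1/2,1]$, and $F$ has slope one outside $J$. Let $\ell_-$ and $\ell_+$ be the lines of slope one through $(\alpha,F(\alpha))$ and $(\beta,F(\beta))$. On $J$ we have $\ell_-\le-|J|$ and $\ell_+\ge|J|$.

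Start with $J'=J$. At each query, replace $J'$ by a half whose interior avoids the query. Within $J$, set $F=\ell_-$ to the left of the interior of $J'$, and $F=\ell_+$ to the right. After $l$ queries, the rise of $F$ across $J'$ must be $R=3|J|+|J'|$, and its mean slope must be

$$S=R/|J'|=3\cdot2^l+1\le\kappa/4.$$

If the stage is not the last, cross $J'$ by three segments of slopes $\kappa,4,\kappa$, the middle one rising from $-H$ to $H$. Their total width is $(R-2H)/\kappa+H/2$. This is less than $|J'|$ for $H=0$ and at least $|J'|$ for $H=|J|$, so a suitable $H\in(0,|J|]$ exists. The interval under the middle segment is the next $J$. Its length is independent of the method and of $h$.

In the last stage, let $\ell$ be the line of slope $2S$ through the midpoint of the chord across $J'$, and put

$$F=\min\{\ell_+,\max\{\ell,\ell_-\}\}\quad\text{on }J.$$

At the left end of $J'$ and to its left, $\ell\le\ell_--R/2$. At the right end and to its right, $\ell\ge\ell_++R/2$. A small change of $\ell$ therefore preserves all answers, and the zero of the changed function is the zero of $F$.

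The first stage creates at most two break points and each later stage at most four. The total is at most $4q-2\le r$. Apply Lemma 2 to $mh\ell(x/h)$ with an empty list, $\eta=h$ and $N=\max\{0,n-ql\}$. It gives $f\in\mathcal F_r$ with $x^*\in[h/2,h]$ and error at least $ch^{2^N}$.

The last assertion follows from $q\ge r/5$ and $l\ge(\log_2\kappa)/6$. ∎

The threshold $\lambda_0$ in Theorem 1 depends on $L$. Our last theorem shows that such a dependence is unavoidable. We display $L$ in the notation and keep the other parameters fixed.

**Theorem 5.** *Let $n\ge3$. If a method with $n$ evaluations has order $2^{n-1}$ on $\mathcal S(L)$, then there is $L'$ such that its order on $\mathcal F_0(L')$ is at most $2^{n-2}$.*

**Proof.** Here constants may depend on the method, and $h$ is small. Fix $\mu\in(m,M)$, start at $t_1=0$, and answer from $\varphi(x)=\mu(x-h)$. Once the second query $t_2$ is known, change the slope slightly if necessary, keeping $\varphi(0)$ fixed. We can thus arrange that the zero $\zeta$ lies in $[h/2,2h]$ and that $|t_2-\zeta|\ge ch$. Let $t_3$ be the third query for this affine function, and put $d_i=\min\{1,|t_i-\zeta|\}$.

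Apply Lemma 2 with the list $t_1,t_2$ and $\eta=d_1d_2$. If $d_3>0$, apply it separately with the list $t_1,t_2,t_3$ and $\eta=d_1d_2d_3$. For small $\varepsilon$, the resulting functions belong to $\mathcal S(L)$ and have zeros of size $O(h)$. The hypothesis gives

$$(d_1d_2)^{2^{n-2}}\le Ch^{2^{n-1}},\qquad (d_1d_2d_3)^{2^{n-3}}\le Ch^{2^{n-1}}.$$

Hence $|t_2-\zeta|\le Ch$ and $|t_3-\zeta|\le C_1h^2$ for some $C_1\ge1$.

We now use Lemma 2 with two branches. Two increasing branches with a common zero define a function $f$, equal to the first on the left of the zero and to the second on the right. Its value at a query is the first branch value if that is nonpositive, and the second otherwise. So the method can be simulated from the two values.

If $t_2>\zeta$, take both branches equal to $\varphi$, with $T_1=\{t_1\}$, $T_2=\{t_2\}$, $\eta=h$ and $N=n-2$.

If $t_2<\zeta$, put $\zeta_1=\zeta-2C_1h^2$ and

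$$\tilde\varphi(x)=\varphi(x)+K(x-t_1)(x-t_2)\chi(x/\theta),\qquad K=\frac{-\varphi(\zeta_1)}{(\zeta_1-t_1)(\zeta_1-t_2)}.$$

Here $\chi$ is smooth, supported in $[-1,1]$, and equal to one near $0$. The number $K$ is bounded independently of $h$. For $h\le\theta$, the added term has first derivative $O(\theta)$. Fix $\theta$ so small that all slopes remain near $\mu$. The derivatives of orders $2,\dots,n$ are then bounded independently of $h$.

For small $h$, the function $\tilde\varphi$ vanishes at $\zeta_1$. It agrees with $\varphi$ at $t_1,t_2$, so the third query is still $t_3\ge\zeta_1+C_1h^2$. Take both branches equal to $\tilde\varphi$, with $T_1$ the list $t_1,t_2$, and with $T_2=\{t_3\}$, $\eta=h^2$ and $N=n-3$.

In both cases, a small fixed $\varepsilon$ keeps the listed points on their sides of the zero, so their answers are preserved. We obtain $f\in\mathcal F_0(L')$, with $L'$ independent of $h$. Its zero is $O(h)$, and the error is at least $ch^{2^{n-2}}$. ∎

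For $n\ge3$, no single method therefore has order $2^{n-1}$ on $\mathcal F_0(L)$ for every $L$. In particular, for $r=0$, no method that is independent of $L$ satisfies (7) for all $L$ without some unbounded factor.

## 4 Results on test equations

The results of this section are exact asymptotic calculations rather than floating-point experiments. The first nonsmooth test function of [1] is

$$f(x)=\begin{cases}x+x^2,&x<0,\\ 2x-2x^2,&x\ge0,\end{cases}$$

and we consider its zero $x^*=0$.

For small $e_k>0$, the Steffensen point is $y_k\sim-3e_k^2$ and the denominator in (1) tends to $2$. For small $e_k<0$, the point is $y_k\sim2e_k^2$ and the denominator tends to $1$. In both cases $y_k$ crosses the corner, and the correction uses the slope of the wrong branch.

For $\mathrm{SR}_3(\lambda)$ we have $(D,b_2,b_3)=(2,\frac14,\frac14)$ on the right and $(1,-1,2)$ on the left. Theorem 2 applies for every $\lambda>4$. Table 1 compares the two methods.

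| Method | Evaluations | $e_k\to0^+$ | $e_k\to0^-$ |
|---|---|---|---|
| Method (1) | 3 | $-\frac32e_k^2$ | $-2e_k^2$ |
| $\mathrm{SR}_3(5)$ | 3 | $\frac{7182}{25}e_k^4$ | $-\frac{448}{25}e_k^4$ |

*Table 1. Leading term of $e_{k+1}$ at the corner.*

The second nonsmooth test function of [1] equals $10(x^4+x)$ for $x<0$ and $-10(x^3+x)$ for $x\ge0$. It does not change sign at $0$, so it is not in $\mathcal F_r$. Theorem 2 still applies on each side, and gives order four for $\mathrm{SR}_3(\lambda)$ whenever $\lambda>20$.

## 5 Conclusions

The order four of [1], and more generally the order $2^{n-1}$, can be retained at a corner without additional evaluations, provided the parameter is large enough. Under (2) and for $n\ge2r+1$, each further break point divides the best uniform order by exactly four, and $\mathrm{SR}_n(\lambda)$ attains that order without knowing the number or positions of the break points. For unrestricted corners with $r\ge2$ and $\kappa\ge32$, Theorem 4 determines the number of evaluations lost up to an absolute factor when $n$ is large enough. Its exact value in that case is left open.
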